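# The Memory Needed by an Energy Harvesting Encoder: A Disproof of the Mao–Hassibi Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete memoryless channel whose transmitter stores i.i.d. energy arrivals in a battery of size $B$ that the receiver cannot see. Mao and Hassibi conjectured that capacity is achieved by instantaneous Shannon strategies, which use only the message, the time and the current battery level. We disprove this conjecture and find the order of the memory that an encoder needs. We assume that distinct inputs have distinct output laws and that the arrivals take every integer value from zero to some maximum that is at least the largest symbol cost. We also assume that the average energy constraint is binding and that an optimal input uses two different costs. Then, as $B\to\infty$, the capacity falls short of the infinite-battery capacity by $\Theta(1/B^2)$, and a window of $O(\log B)$ past battery levels attains this order. Every encoder whose window is shorter than a small multiple of $\log B$ loses $\Omega((\log B)/B^2)$. Instantaneous strategies can nevertheless keep the loss to $O((\log B)^2/B^2)$, using a codebook built from the ladder epochs of a random walk. For the noiseless binary channel with a unit-sized battery, we show separately that instantaneous strategies are strictly suboptimal at every harvesting rate $0<q<1$.

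## I. Introduction

We study communication from a transmitter that pays for each symbol out of a finite battery, which is recharged at random. The battery level is a channel state that the encoder observes and the decoder does not. For an i.i.d. state, Shannon showed that the encoder may ignore all past states [1]. A battery level is only Markov, and its evolution depends on the inputs. How much of its past the encoder must use is therefore a basic question about this channel.

Reference [2] finds the Gaussian capacity with an infinite battery, and [3] treats the case of no battery. For a finite battery, [4]–[6] give multi-letter formulas, and [6] approximates the Gaussian capacity within a constant gap. Mao and Hassibi [4] evaluate strategies that depend only on the current battery level and conjecture that these suffice. Their later paper [5] allows a limited amount of past information. Tutuncuoglu, Ozel, Yener and Ulukus [7] reduce the noiseless binary channel with a unit battery to a timing channel. Their timing codes numerically outperform instantaneous strategies with i.i.d., first-order Markov and second-order Markov codebooks. This casts doubt on the conjecture, but it does not exclude other codebooks. Reference [8] computes the capacity of the same channel to any precision by convex optimization. To our knowledge, none of these works settles the conjecture.

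In this paper, we compare unrestricted encoders with encoders that see the last $m+1$ battery levels, allowing arbitrary codebooks in both cases. Our main result holds for the energy-limited channels of Section II with a large battery. The least possible loss from the infinite-battery capacity has order $1/B^2$, and a window of order $\log B$ is necessary and sufficient to attain this order. Shorter windows multiply the loss by at least a constant times $\log B$ and at most a constant times $\log^2B$. In particular, no fixed window achieves capacity for large $B$. We do not determine the exact power of the logarithm.

Our converse builds on the idea of [7] that information leaked about the arrivals is lost to the message. An encoder that avoids overflow must adjust its consumption by about $B$ units every $B^2$ slots. An encoder with memory can make this adjustment in a few large steps, which reveal a bounded amount of information. We show that an encoder with a short window must spread its consumption over polynomially many values, and so reveals order $\log B$ nats.

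Both of our coding schemes steer the battery away from its boundaries. This principle, and inverse-square laws associated with it, are known in buffer and power control [9], [10], where the control actions carry no information cost. The difficulty here is to steer while revealing little. Our instantaneous scheme exchanges letters between two codewords at ladder epochs. The exchange adapts Pitman's path transformation [11] and the queueing coupling of Burke [12] and Ferrari and Martin [13].

Finally, we return to the noiseless unit-battery channel of [7] and disprove the conjecture there for every $0<q<1$.

## II. Channel Model

The channel has finite alphabets, and input $x$ produces an output with law $W_x$. The laws $W_x$ are distinct. The arrivals $E_t$ are i.i.d. on $\{0,\dots,\bar e\}$, where $\bar e\ge1$, with mean $\mu$ and
$$\pi=\min_{0\le e\le\bar e}\Pr[E_t=e]>0 .$$
Input $x$ costs $c(x)\in\{0,\dots,\bar e\}$, and some input costs nothing. The input must satisfy $c(X_t)\le S_t$, where the battery level evolves as
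$$S_{t+1}=\min\{S_t-c(X_t)+E_t,\;B\}. \tag{1}$$
This is the transmit-first model of [7], and also the model of [5] in which energy is stored before use. The initial level is arbitrary. There is no feedback, and logarithms are natural.

An unrestricted encoder chooses $X_t$ from the message and the entire past. We denote the resulting capacity by $C(B)$. An encoder of *order $m$* has the form
$$X_t=f_t(\text{message},\sigma_t),\qquad \sigma_t=(S_{t-m},\dots,S_t),$$
with arbitrary functions $f_t$. We denote its capacity by $C_m(B)$, which is nondecreasing in $m$. The conjecture of [4] asserts that $C_0(B)=C(B)$.

The infinite-storage capacity is
$$C_{IS}=\max_{\mathbb E[c(X)]\le\mu}I(X;Y).$$
We call the channel *energy-limited* if $C_{IS}$ is below the unconstrained capacity and some maximizer $P^*$ uses two letters of different costs. For example, a binary-input channel with $c(x)=x$ and Bernoulli($q$) arrivals is energy-limited whenever $q>0$ is below the unconstrained optimal value of $\Pr[X=1]$. The noiseless binary and ternary channels of [7] are energy-limited for $0<q<1/2$ and $0<q<2/3$, respectively.

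Let $Q^*$ be the output law of $P^*$. For an energy-limited channel, the Kuhn–Tucker conditions give a $\lambda>0$ such that
$$D(W_x\|Q^*)\le C_{IS}+\lambda(c(x)-\mu), \tag{2}$$
with equality on the support of $P^*$. Moreover, $P^*$ has mean cost $\mu$. We fix letters $x_-,x_+$ in its support with $c(x_-)<\mu<c(x_+)$, and put $\Delta=c(x_+)-c(x_-)$.

In Sections III–V, the channel is energy-limited and $B$ is large. Constants depend only on the channel, the costs and the arrival law.

## III. Capacity with Shannon Strategies of Finite Order

We first state our main result.

**Theorem 1.** *For every energy-limited channel in the model of Section II, there are constants $a>0$ and $K<\infty$ such that the following hold for all sufficiently large $B$. If $m\ge K\log B$, then*
$$\frac{a}{B^2}\le C_{IS}-C(B)\le C_{IS}-C_m(B)\le\frac K{B^2}.$$
*If $0\le m\le a\log B$, then*
$$\frac{a\log B}{B^2}\le C_{IS}-C_m(B)\le\frac{K\log^2B}{B^2},$$
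*and consequently $C_m(B)<C(B)$.*

Theorem 1 follows from Theorems 2–5 below, all of which start from one identity. Let $U$ be independent of the arrivals, and let $X^n$ be determined by $U$ and the arrivals. Since $U\to X^n\to Y^n$ is a Markov chain,
$$I(U;Y^n)=\sum_t\mathbb E\,D(W_{X_t}\|Q^*)-D(P_{Y^n}\|Q^{*n})-I(X^n;Y^n|U). \tag{3}$$
The last term is the state leakage.

## IV. Upper Bounds on the Capacity

### A. State Leakage and Overflow

Let $U$ be the message. Fix its value and the arrivals before slot $s$. Under this conditioning, define
$$\Gamma(s,t)=I(X_s^{s+t-1};Y_s^{s+t-1})+\lambda\,\mathbb E[\text{overflow in slots }s,\dots,s+t-1].$$

**Lemma 1.** *For reliable codes of rate $R$ and length $n\to\infty$, and any disjoint intervals $[s_i,s_i+t_i)$ in the block,*
$$\sum_i\mathbb E\,\Gamma(s_i,t_i)\le n(C_{IS}-R)+o(n).$$

**Proof:** Let $\Phi$ be the total overflow. By (1), the expected total cost is at most $n\mu+B-\mathbb E\Phi$. Thus (2), (3) and Fano's inequality give
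$$I(X^n;Y^n|U)+\lambda\mathbb E\Phi\le n(C_{IS}-R)+o(n).$$
The first term equals $I(E^n;Y^n|U)$. Expand it by the chain rule over the arrivals. In the term belonging to each interval, keep only the outputs in that interval. Given $U$ and the earlier arrivals, the inputs in the interval are a function of the arrivals in it. The resulting term is therefore the average of the mutual information in $\Gamma$. ∎

We next show that a small leakage confines the input to a few clusters. Fix $\gamma\in(0,1)$ with $\sum_y\sqrt{W_x(y)W_{x'}(y)}\le\gamma$ for all $x\ne x'$.

**Lemma 2.** *Let $\mathbf X$ be a random input word with output $\mathbf Y$, and let $I=I(\mathbf X;\mathbf Y)$.*

1. *Some word $\mathbf x$ satisfies $\Pr[\mathbf X\ne\mathbf x]\le I/(1-\gamma)$.*
2. *If $N>2$ and $\gamma^{l}\le1/N$, there are at most $N$ words such that $\mathbf X$ is within Hamming distance $2l$ of one of them, except with probability $I/\log(N/2)$.*

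**Proof:** Let $\mathbf X'$ be an independent copy of $\mathbf X$, and put
$$\varphi(\mathbf x)=\mathbb E\sum_{\mathbf y}\sqrt{W_{\mathbf x}(\mathbf y)W_{\mathbf X'}(\mathbf y)}\le\mathbb E\,\gamma^{d_H(\mathbf x,\mathbf X')}\le1 .$$
We use the bound $I\ge-\mathbb E\log\varphi(\mathbf X)$ of Haussler and Opper [14]. To verify it, draw $\mathbf X''$ from the posterior given $\mathbf Y$. The divergence of the law of $(\mathbf X,\mathbf X'',\mathbf Y)$ from the distribution $P(\mathbf x)P(\mathbf x'')\sqrt{W_{\mathbf x}(\mathbf y)W_{\mathbf x''}(\mathbf y)}/\varphi(\mathbf x)$ equals $I+\mathbb E\log\varphi(\mathbf X)$, and is nonnegative.

Since $-\log\varphi\ge1-\varphi$, we get $I\ge(1-\gamma)\Pr[\mathbf X\ne\mathbf X']$. This proves the first claim.

For the second, call $\mathbf x$ *heavy* if its Hamming ball of radius $l$ has probability at least $1/N$. Every other word has $\varphi\le2/N$, so $\mathbf X$ is heavy except with probability $I/\log(N/2)$. Take a maximal set of heavy words with pairwise distances greater than $2l$. It has at most $N$ elements, and every heavy word is within $2l$ of one of them. ∎

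### B. Upper Bound for Unrestricted Encoders

**Theorem 2.** $C_{IS}-C(B)=\Omega(1/B^2)$.

**Proof:** Consider an interval of $KB^2$ slots. By Lemma 2 and Markov's inequality, the input equals a fixed word and there is no overflow, except with probability $\Gamma/(1-\gamma)+\Gamma/\lambda$. On this event, the total harvest lies in a fixed interval of length $B$. By the central limit theorem, this has probability at most $1/2$ if $K$ is a large enough integer. Hence $\Gamma$ is bounded below by a positive constant, and Lemma 1 completes the proof. ∎

### C. Upper Bound for Encoders with a Short Window

We run the encoder on a family of increasingly generous arrival sequences. If the leakage is small, the total consumption takes few values across the family, so it must make large jumps. A large jump requires many battery trajectories to cross. We show that a short window allows too few crossings.

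Let $t_0=\lceil B^{7/4}\rceil$, $L=\lceil KB^{1/4}\rceil$ and $t_1=Lt_0$, so that $KB^2\le t_1=O(B^2)$.

**Lemma 3.** *There are constants $K$ and $a>0$ such that every encoder of order $m\le a\log B$ satisfies*
$$\Gamma(s,t_1)+L\,\Gamma(s,t_0)\ge a\log B$$
*for every $s$, every message and every past.*

**Proof:** Shift time so that $s=0$, and suppose that the inequality fails. Put
$$\eta=1/100,\qquad N=\lceil B^{1/50}\rceil,\qquad J=N^5,\qquad k=m+1 .$$
Let $G_t$ be the energy harvested before slot $t$, and let $A_t$ be the energy spent or lost to overflow before slot $t$. Then
$$S_t=S_0+G_t-A_t. \tag{4}$$

*Step 1: Few consumption paths.* We have $\Gamma(0,t_0)\to0$ and $\Gamma(0,t_1)<a\log B$. Apply Lemma 2 to the inputs and Markov's inequality to the overflow. For small $a$, we obtain $\ell=O(\log B)$ and deterministic integer paths $\alpha_1,\dots,\alpha_N$ such that both of the following hold with probability at least $1-\eta$:

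- (G1) $A_{t_0}$ equals a fixed constant.
- (G2) For some $i$, $|A_t-\alpha_i(t)|\le\ell$ for all $t\le t_1$.

We call the least such $i$ the *class* of the trajectory. Let $\mathcal V$ be the set of integers within $\ell$ of some $\alpha_i(t_1)$.

*Step 2: Few exposed times.* Since the encoder has order $m$, the law of the future consumption depends on the past only through $(t,\sigma_t)$. Call a trajectory *safe* at time $t$ if the conditional probability of $A_{t_1}\in\mathcal V$ exceeds $1/2$. Two events of probability greater than $1/2$ intersect. Hence:

> (∗) If two trajectories are safe at time $t$ and have the same window $\sigma_t$, their values of $A_t$ differ by an element of $\mathcal V-\mathcal V$.

By Doob's maximal inequality, a trajectory is safe at all times except with probability $2\eta$.

Call a trajectory *exposed* at time $t\le t_1-k$ if some choice of the next $k$ arrivals makes it unsafe at time $t+k$. Each such choice has probability at least $\pi^k$. Considering exposed times spaced at least $k$ apart, the probability of more than $N$ exposed times and no unsafe time is at most $(1-\pi^k)^{\lfloor N/k\rfloor}$. This tends to zero if $a\log(1/\pi)\le1/100$.

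Call an arrival sequence *good* if its trajectory satisfies (G1) and (G2) and has at most $N$ exposed times. This event has probability at least $1-4\eta$.

*Step 3: A family of arrival sequences.* Let $\epsilon=4B/(Jt_1)$, and let $\xi_t$ be independent and uniform on $[0,1]$. For $j=0,\dots,J$, define
$$E_t^j=E_t+\mathbf 1\{E_t=0,\ \xi_t\le j\epsilon/\Pr[E_t=0]\}.$$
Run the encoder on each sequence from the same initial window, and mark the resulting variables with the superscript $j$. The difference $G^{j+1}_t-G^j_t$ is nondecreasing in $t$ and is binomial with parameters $(t,\epsilon)$.

Over $t_1$ slots, the divergence of the law of $E^j$ from the true arrival law is at most $2t_1(J\epsilon)^2/\pi\le32/(\pi K)$. Choose $K$ so that Pinsker's inequality bounds the total variation distance by $\eta$. Then each $E^j$ is good with probability at least $1-5\eta$.

Put $t^*=t_1-k$. Note that $t_0\epsilon$ has order $B^{0.65}$. By Markov's and Chernoff's inequalities, we can fix a realization in which at most $10\eta(J+1)$ indices are not good and, for every $j<J$,
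$$G_{t_0}^{j+1}-G_{t_0}^j\ge\sqrt B,\qquad \frac{3B}J\le G^{j+1}_{t^*}-G^j_{t^*}\le\frac{5B}J. \tag{5}$$
The rest of the proof is deterministic.

By (G1), the good trajectories are strictly ordered by index at time $t_0$. If $j<j'$ are good and in the same class, then (4) and (5) give
$$S^{j'}_t-S^j_t\ge\sqrt B-2\ell>4\bar e,\qquad t_0\le t\le t_1. \tag{6}$$

*Step 4: Few crossings.* Say that good indices $j<j'$ *cross* if $S^{j'}_{t+1}\le S^j_{t+1}$ for some $t\in[t_0,t^*)$. The first such $t$ is their crossing time.

At that time, put $\beta=S_t^j-c(X_t^j)$ and $\beta'=S_t^{j'}-c(X_t^{j'})$. Since $S_t^{j'}>S_t^j$, we have $\beta'>\beta-\bar e$. Also, $\beta'\le S_{t+1}^{j'}\le S_{t+1}^j\le\beta+\bar e$. Thus
$$|\beta-\beta'|\le\bar e,\qquad 0<S_t^{j'}-S_t^j\le2\bar e .$$

Consider the following alternative continuations of the two trajectories. In slot $t$, give $|\beta-\beta'|$ units to the one with less remaining energy, and nothing to the other. In each of the next $m$ slots, give each trajectory exactly the energy that it spends. At time $t+k$, both have the same constant window.

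If neither trajectory is exposed at time $t$, both continuations are safe at time $t+k$. Then (∗) and (4) imply
$$G^{j'}_t-G^j_t\in\mathcal D, \tag{7}$$
where $\mathcal D$ is the set of integers within $k\bar e$ of $\mathcal V-\mathcal V$. We have $|\mathcal D|=O(N^2\log B)$. We now count the two kinds of crossing pairs.

First, consider pairs in which one member is exposed at the crossing time. Each good trajectory has at most $N$ exposed times. At each of them, by (6), at most one trajectory of each class is within $2\bar e$ of it. There are thus at most $(J+1)N^2$ such pairs.

Next, consider pairs that satisfy (7). Fix $j$. Let $j'<j''$ be larger indices in a common class that cross $j$ at times $t'$ and $t''$. By (6), $t'\le t''$, and so
$$G^{j''}_{t''}-G^j_{t''}\ \ge\ G^{j''}_{t'}-G^j_{t'}\ >\ G^{j'}_{t'}-G^j_{t'} .$$
Hence each element of $\mathcal D$ is used at most once for each $j$ and each class. There are at most $(J+1)N|\mathcal D|$ such pairs.

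It follows that all but $\eta(J+1)$ good indices cross at most $\bar d=O(N^3\log B)$ others. Call these indices *regular*. At most $11\eta(J+1)$ indices are not regular.

*Step 5: A chain without crossings.* Let $j_1$ be the least regular index. Let $j_{i+1}$ be the least regular index above $j_i$ that does not cross $j_i$, and stop at $j_r$ when there is none. If $h_i$ non-regular indices lie between $j_i$ and $j_{i+1}$, then
$$j_{i+1}-j_i\le\bar d+1+h_i,\qquad j_r-j_1\ge J-\bar d-11\eta(J+1)\ge 2J/3 .$$
Put $F_i=A_{t^*}^{j_i}$. Battery levels lie in $[0,B]$, so (4) and (5) give $F_r-F_1\ge2B-B=B$. Consecutive members of the chain do not cross, so the same equations give
$$F_{i+1}-F_i\le\frac{5B}J(\bar d+1+h_i).$$
By (G2), the $F_i$ take at most $N(2\ell+1)$ values. Their running maximum therefore increases at most that many times. Summing these increases,
$$B\le\frac{5B}J\Big[N(2\ell+1)(\bar d+1)+11\eta(J+1)\Big]=(0.55+o(1))B,$$
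because $N^4\log^2B=o(J)$. This is a contradiction. ∎

**Theorem 3.** *There is an $a>0$ such that $C_{IS}-C_m(B)=\Omega((\log B)/B^2)$, uniformly over $m\le a\log B$.*

**Proof:** Sum the inequality of Lemma 3 over all multiples $s$ of $t_0$ with $s+t_1\le n$. The intervals of length $t_0$ are disjoint, and those of length $t_1$ form $L$ families of disjoint intervals. Lemma 1 gives
$$(n/t_0-L)\,a\log B\le2L\big(n(C_{IS}-R)+o(n)\big).$$
Hence $C_{IS}-R\ge a\log B/(2t_1)$. ∎

## V. Achievable Rates

### A. Reduction to a Battery Without Boundaries

Write $Z_t=S_t-\lfloor B/2\rfloor$. We analyze our schemes in an *ideal system*, where $Z_{t+1}=Z_t-c(X_t)+E_t$ with no floor or ceiling. In the real system, a letter that cannot be paid for is replaced by a free one. Let $b=B/100$.

**Lemma 4.** *Let $B^4\le n\le2B^4$ and $m=O(\log B)$. Let $U$ be independent of the arrivals and specify $n$ strategies of order $m$. Suppose that for every $|Z_0|\le b$, the ideal system has an input $X^n$ with letters in the support of $P^*$, determined by $U$ and the arrivals, such that:*

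1. *With probability $1-O(B^{-6})$, we have $|Z_t|\le B/3$ for all $t\le n$, and the strategies send $X^n$ whatever the levels before time $0$.*
2. $D(P_{X^n}\|P^{*n})+H(X^n|U)\le n\Lambda$.

*Then $C_{IS}-C_m(B)\le\Lambda+O(B^{-3})$.*

**Proof:** In the ideal system, the expected total cost is $n\mu+\mathbb E[Z_0-Z_n]=n\mu+O(B)$. Equality in (2), identity (3) and data processing give
$$I(U;Y^n)\ge n(C_{IS}-\Lambda)-O(B).$$
The real and ideal outputs can be coupled to agree except with probability $O(B^{-6})$. By Fano's inequality, passing to the real system loses $O(1)$ nats.

Precede the block by $\lceil2B/\mu\rceil$ free letters and then $\lfloor B/(2(c(x_+)-\mu))\rfloor$ copies of $x_+$. From any initial level, Hoeffding's inequality shows that this prefix fills the battery and then leaves $|Z_0|\le b$, except with probability $e^{-\Omega(B)}$. The level $Z_0$ is independent of $U$, and withholding it from the decoder loses at most $\log(B+1)$ nats.

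With strategies as inputs and the window as state, we have a finite-state channel with at most $(B+1)^{m+1}$ states. For a finite-state channel with state set $\mathcal S$ and any input distribution on blocks of length $n'$, every rate below
$$\frac1{n'}\Big(\min_{\sigma\in\mathcal S}I(U;Y^{n'}|\sigma)-\log|\mathcal S|\Big)$$
is achievable from every initial state [15, Thms. 4.6.1 and 5.9.2]. Take $n'=n+O(B)$. ∎

Both schemes use the same scales. Let $\tau_0$ be the power of $16$ in $(B^2/16,B^2]$, and take $n$ to be a multiple of $\tau_0$. Define
$$\tau_j=\tau_016^{-j},\qquad d_j=b2^{-j},\qquad z_j=B/4-2d_j .$$
Then $z_0=23b$, $z_{j+1}=z_j+d_j$ and $d_j^2/\tau_j\ge4^j/10^4$. For small $|\delta|$, let $P_\delta$ be obtained from $P^*$ by moving mass $\delta/\Delta$ from $x_-$ to $x_+$. It has mean cost $\mu+\delta$, and $D(P_\delta\|P^*)=O(\delta^2)$.

In each scheme, $Z_t$ is the sum of a control term and a martingale $M_t$ with bounded increments. Let $\operatorname{osc}(s,t)$ be the maximum of $M$ minus its minimum on $[s,t]$. By the maximal form of Azuma's inequality,
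$$\Pr[\operatorname{osc}(s,s+\tau)>x]\le2e^{-\kappa x^2/\tau}. \tag{8}$$
Here and below, $\kappa>0$ is a constant that may change from line to line.

### B. Mode Switching with a Logarithmic Window

**Theorem 4.** *For some $m=O(\log B)$, we have $C_{IS}-C_m(B)=O(1/B^2)$.*

**Proof:** Let $j^*$ be the least integer with $4^{j^*}\ge K\log B$, where $K$ is a large constant. The encoder keeps a *mode* $(\varepsilon_0,\dots,\varepsilon_{j^*})$. At each multiple $t$ of $\tau_j$, it sets
$$\varepsilon_j=\operatorname{sign}(Z_t)\,\mathbf 1\{|Z_t|>z_j\}.$$
The mode has drift $\delta=\sum_j2\varepsilon_jd_j/\tau_j$. For each mode, $U$ contains an independent word drawn i.i.d. from the corresponding $P_\delta$. In slot $t$, the encoder sends letter $t$ of the word of its current mode. Thus $Z_{t+1}-Z_t=M_{t+1}-M_t-\delta_t$, where $\delta_t$ is the current drift.

*Confinement.* Fix $j\le j^*$ and $t$, and put $s=\max\{0,(\lfloor t/\tau_j\rfloor-1)\tau_j\}$. We claim that
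$$|Z_s|\le B/4\ \text{ and }\ \operatorname{osc}(s,t)\le d_j/4\quad\Longrightarrow\quad|Z_t|<z_{j+1}. \tag{9}$$
By symmetry, it suffices to bound $Z_t$ from above.

Suppose first that $Z<-z_0$ at some time in $[s,t]$. After the last such time, no $\varepsilon_i$ is newly set to $-1$. Those already set raise $Z$ by at most $\sum_i2d_i\le4b$. Hence $Z_t<0$.

Otherwise, $\varepsilon_i\ge0$ throughout $[s,t]$ for all $i\ge j$. The components $i<j$ raise $Z$ by at most $2\tau_j\sum_{i<j}2d_i/\tau_i\le4d_j/7$. If $Z_s>z_j$, then $s>0$, so $t-s\ge\tau_j$. In that case component $j$ lowers $Z$ by $2d_j$, and $Z_s-2d_j\le z_j$. Whether or not $Z_s>z_j$, we obtain $Z_t\le z_j+4d_j/7+d_j/4<z_{j+1}$. This proves (9).

By (8), for large $K$, the oscillation is at most $d_{j^*}/4$ on every interval of length at most $2\tau_{j^*}$, except with probability $B^{-6}$. On this event, (9) and induction give $|Z_t|\le B/4$ for all $t$. Applying (9) at the other scales, we get
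$$\Pr[\varepsilon_j\ne0]\le p_j:=O(e^{-\kappa4^j})+B^{-6} \tag{10}$$
at every time.

*Rate.* Given $U$, the input is determined by the modes. Each setting of $\varepsilon_j$ has entropy $O(\sqrt{p_j})$, so
$$H(X^n|U)\le\sum_{j\le j^*}\frac n{\tau_j}\,O(\sqrt{p_j})=O(n/B^2).$$
Given the past inputs and arrivals, $X_t$ has law $P_{\delta_t}$. If $j$ is the largest index with $\varepsilon_j\ne0$, then $\delta_t^2=O(64^j/B^2)$. By convexity,
$$D(P_{X^n}\|P^{*n})\le\sum_t\mathbb E\,D(P_{\delta_t}\|P^*)\le n\sum_{j\le j^*}p_j\,O(64^j/B^2)=O(n/B^2).$$

*Recovering the mode from the window.* Let $h$ be the power of two in $[K\log B,2K\log B)$, and divide time into frames of length $h$. Since $h$ divides $\tau_{j^*}$, the mode is constant on each frame. In the first frame it is zero.

With $m=2h$, the encoder always sees the increments $E_t-c(X_t)$ of the preceding frame and the level at the start of the current frame. It estimates the preceding mode by maximum likelihood from the increments and $U$. It then applies the update rule.

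The mode of a frame is independent of the letters and arrivals in that frame. Two different modes have independent letters, which equal $x_+$ and $x_-$, respectively, with probability bounded away from zero. In that case, the two laws of the increment are distinct translates of each other. The average Bhattacharyya coefficient per slot is therefore at most $e^{-\kappa}$, and the estimate is wrong with probability at most $3^{j^*+1}e^{-\kappa h}$.

For large $K$, all estimates along the ideal trajectory are correct except with probability $B^{-6}$. When they are correct and $|Z_t|\le B/4$ throughout, the real system follows the ideal one. Lemma 4 completes the proof. ∎

### C. Exchange Encoding with Instantaneous Strategies

An instantaneous encoder cannot hold a decision. It must consult the battery again for each symbol that it adjusts. We place these symbols at ladder epochs, which are so clustered that long runs of them receive the same decision.

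**Theorem 5.** $C_{IS}-C_0(B)=O((\log B)^2/B^2)$.

**Proof:** Now let $j^*$ be the least integer with $16^{j^*}\ge K\log B$. Divide time into frames of length $\tau=\tau_{j^*}$. The *scale* of the frame starting at $t$ is the least $j$ such that $\tau_j$ divides $t$.

*Encoding.* The variable $U$ is a sequence of independent pairs $(X'_t,X''_t)$. In the first half of each frame, the pairs have law $P^*\times P_\delta$. Start a walk $R$ from zero at the beginning of the half-frame. It steps $+1$ at a pair $(x_-,x_+)$, steps $-1$ at a pair $(x_+,x_-)$, and otherwise stays put. Its mean step is $(P^*(x_-)+P^*(x_+))\delta/\Delta$. We choose $\delta$ to make this equal to $4B/\tau$, so that $\delta=O((\log B)/B)$.

The $i$th *ladder epoch* is the slot in which $R$ first reaches $i$. We use only the first $B$ epochs of the half-frame. Let $v=\lceil K'\log B\rceil$, with $K'$ chosen below, and let $k_j=\lfloor d_j/(2v)\rfloor$. In a frame of scale $j$, the $i$th epoch has threshold
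$$\theta_i=z_j+v\,\big((i-1)\bmod k_j\big)\in[z_j,\,z_j+d_j/2].$$
The thresholds thus form increasing *sweeps* of $k_j$ epochs each.

At the $i$th epoch, the encoder exchanges the two letters of the pair if $Z_t>\theta_i$. In every slot, it sends the first letter of the resulting pair. The second half of each frame is the mirror image, with $x_-$ and $x_+$ interchanged and with $\delta$ and $Z$ negated.

This encoder has order zero. Put $M_t=\sum_{s<t}(E_s-c(X_s'))$. Then $Z$ follows $M$, except that each exchange moves it by $\Delta$ toward zero.

*Confinement.* Let $\mathcal G$ be the event that every half-frame contains $B$ ladder epochs and that the oscillation is at most $b$ on every interval of length at most $2\tau$. The walk $R$ has mean $2B$ at the end of a half-frame, and $B^2/\tau\ge K\log B$. By Hoeffding's inequality and (8), $\Pr[\mathcal G^c]\le B^{-6}$ for large $K$.

Upward exchanges occur only below $-z_0$. Hence, for $s\le t$,
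$$Z_t\le\max\{Z_s,0\}+\operatorname{osc}(s,t).$$
On $\mathcal G$, suppose that a frame of scale at most $j$ starts with $Z\le B/2$. Then $Z\le z_j+d_j/2$ at some time in that frame. Otherwise, $B$ downward exchanges would occur in its first half and would make $Z$ negative.

Every interval of length $2\tau_j$ in the block contains a complete frame of scale at most $j$. Using this and the mirror argument, we get
$$|Z_t|\le z_j+d_j/2+\operatorname{osc}\big((t-2\tau_j)^+,t\big). \tag{11}$$
Induction with $j=j^*$ shows that $|Z_t|\le B/4+b$ throughout, so the condition at the start of each frame always holds on $\mathcal G$.

An exchange at scale $j+1$ requires $|Z_t|>z_j+d_j$. By (8) and (11), a frame of scale $j$ therefore contains an exchange with probability at most $p_j$, with $p_j$ as in (10).

*Number of runs.* A *run* is a maximal sequence of consecutive exchanged epochs within one sweep. Consider a first half-frame, and extend its i.i.d. pairs and arrivals indefinitely.

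The gaps between ladder epochs are i.i.d. copies of a variable $g$ with $\mathbb Eg=\tau/(4B)\le B$. The walk $R$ dominates the symmetric walk obtained for $\delta=0$, so $\Pr[g>t]=O(t^{-1/2})$. Thus
$$\mathbb E\sqrt g\le1+\int_1^BO(1/x)\,dx+\mathbb Eg/B=O(\log B).$$

Let $\zeta_i$ be the increment of $M$ from epoch $i$ to epoch $i+1$. The variables $\zeta_i,\zeta_{i+1},\dots$ are i.i.d. and independent of the decisions up to epoch $i$. Each differs by at most $2\bar e$ from a martingale with bounded increments stopped at $g$. Davis's inequality [16] bounds the expected maximum of a martingale by a constant times the expected square root of its quadratic variation. It gives $\mathbb E|\zeta_i|=O(1+\mathbb E\sqrt g)$. Choose $K'$ so that $\mathbb E|\zeta_i|\le v/2$.

If epoch $i$ is not exchanged, a later exchange in the same sweep requires $\zeta_i+\dots+\zeta_{i+l-1}>lv$ for some $l\ge1$. By the maximal inequality for averages of i.i.d. variables, this has probability at most $\mathbb E|\zeta_i|/v\le1/2$. Hence, from any epoch on and given any history, the expected number of runs in the rest of the sweep is at most $2$.

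Apply this from the first exchange in the half-frame. There are at most $\lceil B/k_j\rceil=O(2^j\log B)$ sweeps, and second half-frames are symmetric. The total number $\nu$ of runs therefore satisfies
$$\mathbb E\nu\le\sum_{j\le j^*}\frac n{\tau_j}\,p_j\,O(2^j\log B)=O\!\left(\frac{n\log B}{B^2}\right). \tag{12}$$

*Rate.* Let $\tilde U$ be the sequence of pairs after the exchanges, and let $\Pi=(P^*\times P^*)^n$. The input $X^n$ is the first row of $\tilde U$. Exchanges preserve $\Pi$, so $\Pi(\tilde U)=\Pi(U)$. Consequently,
$$\begin{aligned}D(P_{X^n}\|P^{*n})+H(X^n|U)&\le D(P_{\tilde U}\|\Pi)+H(\tilde U|U)\\&=-\mathbb E\log\Pi(U)-I(U;\tilde U)\\&=D(P_U\|\Pi)+H(U|\tilde U).\end{aligned} \tag{13}$$
The first term on the right is $O(n\delta^2)=O(n\log^2B/B^2)$.

For the second, we show that $\tilde U$ and the first and last slots of all runs determine $U$. Let $\tilde R$ be the walk computed from $\tilde U$, and let $t'<t$ be consecutive epochs of a run. Between them, $R$ stays at or below the level reached in slot $t'$, and it returns to this level just before slot $t$. The walk $\tilde R$ has the same steps between the two epochs, but its step in slot $t'$ is $-1$. Hence $t'$ is the last slot before $t$ at whose start $\tilde R$ is higher than at the start of slot $t$.

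We can thus recover each run backward from its last slot and undo the exchanges. This gives
$$H(U|\tilde U)\le(2\mathbb E\nu+1)\log(n+1).$$
By (12), the right side of (13) is $O(n\log^2B/B^2)$. Lemma 4 completes the proof. ∎

## VI. The Noiseless Binary Channel with a Unit-Sized Battery

Theorem 1 concerns large batteries. We now treat the channel of [7], without assuming that it is energy-limited.

**Theorem 6.** *For the noiseless binary channel with $c(x)=x$ and Bernoulli($q$) arrivals, $C_0(1)<C(1)$ for every $0<q<1$.*

We use the timing representation of [7]. Let $r=1-q$. After a 1 is sent, the battery stays empty for $Z$ slots, where $\Pr[Z\ge z]=r^z$. For an infinite set $u\subseteq\mathbb N=\{1,2,\dots\}$ of attempt times, the next 1 is sent after $T=\min\{t\in u:t>Z\}$ slots. Let $P_u$ be the law of $T$, and put
$$C^\flat=\sup\frac{I(U;T)}{\mathbb E[T]},$$
where the supremum is over random infinite sets $U$ independent of $Z$ with $\mathbb E[T]<\infty$. Theorem 1 of [7] states that $C(1)$ is the maximum of this ratio over all timing strategies. Hence $0<C^\flat\le C(1)\le\log2$.

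**Lemma 5.** *There are a distribution $Q$ on $\mathbb N$ with full support, an integer $k$ and an $\epsilon>0$ with the following property. For every $u$ with $\mathbb E_u[T]<\infty$, the slack*
$$s(u)=C^\flat\,\mathbb E_u[T]-D(P_u\|Q)$$
*is nonnegative, and it is at least $\epsilon$ if $u\supseteq\{1,\dots,k\}$.*

**Proof:** Since $I(U;T)\le\log(e\,\mathbb E[T])$, the mean of $T$ is bounded along a maximizing sequence. Pass to a weak limit of the laws of $U$ on the compact space $\{0,1\}^{\mathbb N}$. The quantities $\mathbb E[T]$ and $H(T|U)$ are lower semicontinuous, and $H(T)$ converges because the means are bounded. The limit has $\mathbb E[T]<\infty$, so it is supported on infinite sets and attains $C^\flat$. Let $Q$ be its output law.

Mix this maximizer with a point mass at $u$ of weight $\alpha$, and let $Q_\alpha$ be the resulting output law. Optimality gives $D(P_u\|Q_\alpha)\le C^\flat\mathbb E_u[T]$. Letting $\alpha\to0$ yields $s(u)\ge0$. The mean of $s$ under the maximizer is zero, so the maximizer uses only sets with $s(u)=0$.

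Take $u$ to be the multiples of $t$. Then $P_u(t)=1-r^t$, $\mathbb E_u[T]=t/(1-r^t)$ and $H(P_u)\le H(Z)$. The inequality $s(u)\ge0$ shows that $f(t)=-\log Q(t)-C^\flat t$ is bounded above. In general,
$$-s(u)=\sum_tP_u(t)\,[f(t)+\log P_u(t)]. \tag{14}$$

Suppose that $s(\mathbb N)=0$. Removing $t$ from $\mathbb N$ changes (14) by
$$qr^{t-1}[f(t+1)-f(t)+\rho],\qquad \rho=(1+r)\log(1+r)-r\log r>0 .$$
This change cannot be positive, so $f(t+1)\le f(t)-\rho$ for all $t$. Therefore,
$$Q(t)\ge Q(1)\,e^{(\rho-C^\flat)(t-1)}. \tag{15}$$

Next, let $t<t'$ be consecutive elements of $u\cup\{0\}$ with $t'\ge t+2$. Inserting $t+1$ increases (14) by at least $r^t[q\rho(t'-t-1)-\log2]$. Thus all sets with $s(u)=0$ have gaps bounded by a common constant, and so $Q(t)=O(r^t)$. Comparing with (15), we get
$$C^\flat\ge\rho-\log r=(1+r)\log(1+1/r)>\log2,$$
which is a contradiction. Hence $s(\mathbb N)>0$.

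If $u\supseteq\{1,\dots,k\}$, the first $k$ terms of (14) agree with those for $\mathbb N$. The remaining terms sum to at most $r^k\max\{0,\sup f\}$. Taking $k$ large proves the lemma. ∎

**Proof of Theorem 6:** A codeword of order zero is a set of attempt slots. Revealing the position of the first 1 costs at most $\log(n+1)$ nats, so we may assume that a 1 was sent just before the block. Extend each codeword by attempts in all slots after $n$.

Let $U$ now denote the message, and let $T_1,T_2,\dots$ be the intervals between 1s. Let $\nu$ be the first index with $T_1+\dots+T_\nu\ge n$. Then $T^\nu$ determines $Y^n$, and $\mathbb E[T_1+\dots+T_\nu]=n+O(1)$.

Given $U$ and $T^{i-1}$, the interval $T_i$ has law $P_{u_i}$, where $u_i$ is the codeword shifted by $T_1+\dots+T_{i-1}$. Write $D_i=D(P_{T_i|T^{i-1}}\|Q)$, which is a function of $T^{i-1}$. The chain rule gives
$$I(U;Y^n)\le\mathbb E\sum_{i\le\nu}\big[D(P_{u_i}\|Q)-D_i\big]=nC^\flat+O(1)-\mathbb E\sum_{i\le\nu}\big[s(u_i)+D_i\big]. \tag{16}$$

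Condition on a value of $T^{i-1}$ with $T_1+\dots+T_{i-1}\le n-k$. Consider the event that the next $k$ intervals all equal $1$. For i.i.d. intervals with law $Q$, it has probability $w=Q(1)^k>0$. It can occur only if $u_i\supseteq\{1,\dots,k\}$.

If its conditional probability is at least $w/2$, then the conditional mean of $s(u_i)$ is at least $\epsilon w/2$. Otherwise, Pinsker's inequality shows that the conditional mean of $D_i+\dots+D_{\min\{i+k-1,\nu\}}$ is at least $w^2/2$.

Sum over $i$, and note that each $D_l$ is counted at most $k$ times. Let $n\omega$ be the expected number of 1s in $Y^n$, and put $\epsilon'=\min\{\epsilon w/2,\,w^2/(2k)\}$. The last expectation in (16) is then at least $\epsilon'(n\omega-k)$. We also have $I(U;Y^n)\le nH_2(\omega)$, where $H_2$ is the binary entropy function. By Fano's inequality,
$$C_0(1)\le\max_{0\le\omega\le1}\min\{H_2(\omega),\,C^\flat-\epsilon'\omega\}<C^\flat\le C(1).\qquad∎$$

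## VII. Conclusion

The battery level determines which symbols an encoder can afford, but it does not contain all the information needed for optimal encoding. For the energy-limited channels of Section II, we have shown that a large battery costs $\Theta(1/B^2)$ in capacity. A window of order $\log B$ is necessary and sufficient to attain this order. For the noiseless binary channel with a unit battery, instantaneous strategies are strictly suboptimal at every nontrivial harvesting rate. Two questions remain open: the exact logarithmic factor lost by short windows, which lies between $\log B$ and $\log^2B$, and whether $C_0(B)<C(B)$ at every intermediate battery size.
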